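# WEIGHTED PATHS OF THE LINEAR COMPLEMENTARITY PROBLEM: ANALYTICITY AT THE BOUNDARY AND A SPECTRAL REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache's weighted-path-following method is built on the system $y=Mx+q$, $xy=w^2$. We ask how its positive solution behaves when some or all weights tend to zero, possibly at different rates. If $M$ is a $P_0$-matrix, the solution is analytic up to the end point of every analytic arc of weights along which it exists and is bounded. This property characterizes $P_0$-matrices. It was known for sufficient matrices and weights that vanish along a ray. For $P$-matrices, and only for them, the solutions of the system are the joint eigenvalues of commuting symmetric matrices that are linear in $(q,w)$. The full Newton step of the method is then a Rayleigh quotient. For strictly feasible $P_0$-problems with bounded level sets, we obtain an interior point algorithm that converges superlinearly without strict complementarity.

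*Mathematics Subject Classification.* 90C33, 90C51, 15A18.

*Key words and phrases.* Linear complementarity problem, weighted path, $P_0$-matrix, analyticity, multiparameter eigenvalue problem.

## 1. Introduction

Achache [1] carried Darvay's method [6] over to the monotone linear complementarity problem (LCP). He wrote the centering condition as $xy=w^2$ and proved that the positive solution $x(w)$ is smooth for $w>0$. His algorithm, however, drives $w$ to the boundary of the orthant. Target-following methods [10] may do so along a curve, and in weighted complementarity problems [15] only some weights go to zero. How regular is $x(w)$ along such a curve, and is the square in $w^2$ more than a convenient notation?

For linear programming the central path is analytic at its end point [9]. The strongest result for the LCP that we know is due to Stoer and Wechs [17]. For sufficient matrices they showed that the feasible and infeasible paths $xy=\mu\eta$, with $\eta>0$, are analytic in $(\sqrt\mu,\eta)$ at $\mu=0$. For $P_0$-matrices, bounded paths were known to converge [12]. In semidefinite optimization, the root of $\mu$ needed for analyticity depends on the instance [3, 14].

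We answer the question by studying the other solutions of $x(Mx+q)=w^2$, those that are usually discarded. The results are the following.

* For a $P_0$-matrix and positive weights, all complex solutions are real. It follows that a bounded path of positive solutions is analytic at the end point of any analytic arc of weights. Both properties fail for every other matrix (Theorems 3.3 and 3.4).
* For a $P$-matrix, the $2^n$ solutions are the joint eigenvalues of symmetric matrices that are linear in $(q,w)$. This gives a majorization theorem for perturbations, and a quadratic error estimate for the Newton step of [1] from any strictly feasible point (Theorems 4.1–4.3).
* For a strictly feasible $P_0$-problem with bounded level sets, ordinary or weighted, extrapolation gives superlinear convergence, eventually with one Newton step per iteration (Theorem 5.3). This result is asymptotic and gives no complexity bound.

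Several tools are borrowed. For logarithmic barriers on hyperplane arrangements, the reality of the critical points is due to Varchenko [20], and it was applied to linear programming in [7]. Commuting operators for arrangements appear in [21]. The passage from reality to analyticity is Rellich's argument [16]. Operator determinants and their Rayleigh quotients come from multiparameter spectral theory [2, 22].

Section 2 states the problem and the assumptions. Section 3 treats reality and analyticity. Section 4 gives the spectral representation and applies it to the search direction. The algorithm is analyzed in Section 5, and Section 6 concludes.

**1.1. Notations.** Products, quotients, functions and inequalities of vectors are taken coordinate-wise. We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, and $\min(w)=\min_iw_i$. The maximum norm is $\|\cdot\|$ and the sum norm is $\|\cdot\|_1$. For $S\subseteq\{1,\dots,n\}$, $M_S$ is the principal submatrix on $S$, with $\det M_\emptyset=1$. The letters $\sigma,\tau$ denote vectors in $\{-1,1\}^n$. A function of $t>0$ is *analytic at $0$* if it equals a convergent power series for small $t>0$.

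## 2. The weighted system and the statement of the problem

Let $M\in\Re^{n\times n}$ and $q\in\Re^n$. We study the system

$$y=Mx+q,\qquad xy=w^2. \tag{1}$$

Since $x$ determines $y$, we also call $x$ a solution. Given $w_*\geqslant0$, the *weighted LCP* asks for a solution with $w=w_*$ and $x,y\geqslant0$. The ordinary LCP is the case $w_*=0$. Put

$$\mathcal F^0=\{(x,y)>0:\ y=Mx+q\},\qquad \mathcal S_\varepsilon=\{(x,y)\geqslant0:\ y=Mx+q,\ x^Ty\leqslant\varepsilon\}.$$

A matrix is a $P_0$-matrix (a $P$-matrix) if all its principal minors are nonnegative (positive). The following assumptions, which form the setting of [13], are imposed only where stated.

**Assumption 1.** $\mathcal F^0\neq\emptyset$.

**Assumption 2.** $M$ is a $P_0$-matrix.

**Assumption 3.** Every level set $\mathcal S_\varepsilon$ is bounded.

If $M$ is positive semidefinite, as in [1], or more generally sufficient, then Assumption 1 implies the other two [13, 19].

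For a $P$-matrix all three hold for every $q$. Indeed, some $z>0$ satisfies $Mz>0$ [5], which gives Assumption 1. An unbounded level set would give $h\neq0$ with $h(Mh)=0$, and then $M_S$ would be singular for the support $S$ of $h$.

We shall use the expansion

$$\det(Y+XM)=\sum_S\det M_S\prod_{i\in S}x_i\prod_{i\notin S}y_i. \tag{2}$$

It yields the classical fact that $M$ is a $P_0$-matrix if and only if $M+D$ is nonsingular for every positive diagonal $D$. Necessity is immediate. Conversely, suppose that $\det M_S<0$. Then $\det(M+D)$ is negative when $D$ is small on $S$ and large elsewhere, and positive when $D$ is a large multiple of $I$. Hence it vanishes in between.

## 3. Reality of the solutions and analyticity of the weighted paths

**Lemma 3.1.** *Let $M$ be a $P_0$-matrix, and let $w$ be real with no zero coordinate. Then every complex solution of (1) is real, and there is at most one solution with a given sign vector.*

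**Proof.** No coordinate of a solution vanishes. Two complex solutions $x,x'$ satisfy

$$M(x-x')=\frac{w^2}{x}-\frac{w^2}{x'}=-\frac{w^2}{xx'}\,(x-x').$$

If $xx'$ is real and positive, then $M+\operatorname{diag}(w^2/(xx'))$ is nonsingular, so $x=x'$. This applies when $x'$ is the complex conjugate of $x$. It also applies when $x$ and $x'$ are real with the same signs. ■

The existence statement below is known [13]. We include its proof together with an estimate that is needed later.

**Proposition 3.2.** *Under Assumptions 1–3, system (1) has a unique positive solution $(x(w),y(w))$ for each $w>0$, and this solution is analytic in $w$. For each $R$ and $k$ there are $C$ and $N$ such that*

$$\|\partial^\alpha x(w)\|\leqslant C\min(w)^{-N}\qquad(0<w\leqslant Re,\ |\alpha|\leqslant k). \tag{3}$$

**Proof.** Consider the map $x\mapsto x(Mx+q)$ on the strictly feasible points. It is injective by Lemma 3.1. By (2), its Jacobian $Y+XM$ has determinant at least $\prod_iy_i>0$. Its image is therefore open. The image is also nonempty by Assumption 1, and closed in the open orthant by Assumption 3. Hence the map is an analytic diffeomorphism onto the open orthant, and

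$$\frac{\partial x}{\partial w}=2(Y+XM)^{-1}W. \tag{4}$$

By induction, each partial derivative of $x(w)$ is a polynomial in $(x,w)$ divided by a power of $\det(Y+XM)$. For $w\leqslant Re$, Assumption 3 bounds $x$ and $y$ by some $C_0$. Thus $y_i\geqslant w_i^2/C_0$, and the determinant is at least $C_0^{-n}\min(w)^{2n}$. This proves (3). ■

In the main theorem all the data may vary.

**Theorem 3.3.** *Let $M(t)$, $q(t)$, $w(t)$ be real analytic on an open interval containing $0$, with $M(t)$ a $P_0$-matrix throughout this interval. Suppose that for small $t>0$ we have $w(t)>0$ and (1) has a positive solution $x(t)$. Then $t^mx(t)$ is analytic at $0$ for some integer $m\geqslant0$. In particular, if $x(t)$ is bounded as $t\downarrow0$, it is analytic at $0$.*

**Proof.** Let $\mathbb K$ be the field of convergent real Puiseux series in $t$, ordered by their signs for small $t>0$. It is real closed, by the Newton–Puiseux theorem.

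By the Tarski–Seidenberg theorem [4], the existence of a positive solution of (1) is equivalent to a Boolean combination of sign conditions on finitely many polynomials in $(M,q,w)$. The same conditions serve over every real closed field. Along our arc, each of these polynomials has a constant sign for small $t>0$, and this is its sign in $\mathbb K$.

Hence (1) has a positive solution over $\mathbb K$. By Lemma 3.1 its value for small $t>0$ is $x(t)$. Thus, for some integer $N\geqslant1$,

$$x(t)=\xi(t^{1/N}),\qquad \xi(s)=\sum_{k\geqslant k_0}a_ks^k,\qquad a_k\in\Re^n,$$

where the series converges in a punctured complex disc. By the identity theorem, $\xi(s)$ solves (1) with the data at $t=s^N$ for every small complex $s\ne0$.

Take $s=r\exp(\mathrm i\pi/N)$ with $r>0$ small. Then $t=-r^N$ is real and $M(t)$ is a $P_0$-matrix. No coordinate of $w(t)$ vanishes, because the zeros of a nonzero analytic function are isolated. By Lemma 3.1, $\xi(s)$ is real. Therefore

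$$\sum_{k\geqslant k_0}a_k\sin(k\pi/N)\,r^k=0$$

for all small $r>0$. It follows that $a_k=0$ unless $N$ divides $k$, so only integer powers of $t$ occur in $x(t)$. If $x(t)$ is bounded, no negative power occurs. ■

The theorem covers infeasible paths through $q(t)$, and regularized paths such as $M(t)=M+t^2I$. The class of matrices cannot be enlarged.

**Theorem 3.4.** *For a real matrix $M$ the following are equivalent.*

*1) $M$ is a $P_0$-matrix.*

*2) For every real $q$ and every $w>0$, all complex solutions of (1) are real.*

*3) For every real $q$, and every real analytic $w(t)$ near $0$ that is positive for $t>0$, every bounded continuous path of positive solutions of (1) is analytic at $0$.*

**Proof.** Statement 1) implies the others by Lemma 3.1 and Theorem 3.3. If 1) fails, choose a positive diagonal $D$ and a real $h\neq0$ with $(M+D)h=0$. Put $q=(D-M)e$. For $x=e+sh$ we get

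$$y=D(e-sh),\qquad xy=D(e-s^2h^2).$$

The arc $w(t)=\sqrt{D(e-th^2)}$ is analytic and positive near $0$, and $e+\sqrt t\,h$ is a solution along it. For small $t<0$ this contradicts 2), and for small $t>0$ it contradicts 3). ■

The next corollary extends Theorem 3.2 of [1] to the boundary of the orthant.

**Corollary 3.5.** *Under Assumptions 1–3 the following hold.*

*1) If $w(t)$ is analytic near $0$ and positive for $t>0$, then $x(w(t))$ is analytic at $0$. Its limit solves the weighted LCP with $w_*=w(0)$.*

*2) Let $w_*\geqslant0$, and let $c\in\Re^n$ satisfy $c_i>0$ whenever $w_{*i}=0$. The path $xy=w_*^2+\mu c$ is analytic at $0$ in $\sqrt\mu$, and each of its coordinates has exact order $1$, $\sqrt\mu$ or $\mu$. It is analytic in $\mu$ if and only if its limit satisfies $x+y>0$.*

*3) Let $w\in C^\infty[0,1]$ be positive on $(0,1]$, with no coordinate vanishing to infinite order at $0$. Then $x(w(t))$ extends to a $C^\infty$ function on $[0,1]$.*

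*4) For each $w_*\geqslant0$ there is a nonzero polynomial $E$ such that $x(w_*+t\eta)$ extends analytically in $(t,\eta)$ to a neighbourhood of $(0,\eta^0)$ whenever $\eta^0>0$ and $E(\eta^0)\neq0$.*

**Proof.** 1) The path is bounded by Assumption 3, so Theorem 3.3 applies.

2) Put $\mu=t^2$. Let $w_i(t)=t\sqrt{c_i}$ if $w_{*i}=0$, and $w_i(t)=\sqrt{w_{*i}^2+t^2c_i}$ otherwise. By 1), the path is a power series $x(t)$. The orders of vanishing of $x_i(t)$ and $y_i(t)$ are nonnegative integers with sum $0$ or $2$.

If both limits are zero for some $i$, both orders equal $1$, and the path is not differentiable in $\mu$ at $0$. Otherwise all orders are even. Then $x(-t)$ is a positive solution of the same system as $x(t)$, so $x(-t)=x(t)$ by Lemma 3.1. Hence the path is analytic in $t^2$.

3) Choose an integer $a$ such that $\min(w(t))\geqslant2t^a$ for small $t>0$. Fix $k$, and let $\bar w$ be the Taylor polynomial of $w$ of degree $m>\max(a,k)$. Then $\min(\bar w(t))\geqslant t^a$ for small $t>0$, and $(w-\bar w)^{(j)}=O(t^{m+1-j})$ for $j\leqslant k$.

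Apply the chain rule, the mean value theorem, and (3) up to order $k+1$. They show that the derivatives of order at most $k$ of $x(w(t))-x(\bar w(t))$ are $O(t^{m+1-k-aN})$, with $N$ independent of $m$. For large $m$ these derivatives tend to zero. Since $x(\bar w(t))$ is analytic at $0$, every derivative of $x(w(t))$ has a limit there.

4) A coordinate $g(t,\eta)$ of $x(w_*+t\eta)$ is semialgebraic, so it is a root of a nonzero square-free polynomial $G(t,\eta,\cdot)$. Write the product of the leading coefficient and the discriminant of $G$ as $t^mE_g(t,\eta)$, with $E_g(0,\cdot)\not\equiv0$.

Suppose that $E_g(0,\eta^0)\ne0$. The roots of $G$ then form a finite covering of a small complex polydisc about $(0,\eta^0)$ with the set $t=0$ removed. This base has fundamental group $\mathbb Z$. Hence, for some $N$, we have a Laurent expansion $g(s^N,\eta)=\sum_k a_k(\eta)s^k$ with holomorphic coefficients.

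By 1), $a_k$ vanishes for real $\eta$, and therefore identically, unless $k$ is a nonnegative multiple of $N$. So $g$ is analytic in $(t,\eta)$. Take for $E$ the product of the polynomials $E_g(0,\cdot)$ over all coordinates. ■

**Example 3.1.** The restrictions in 3) and 4) are needed. The problem

$$y_1=x_2,\qquad y_2=1-x_1,\qquad y_3=x_1+x_3-\tfrac12$$

satisfies Assumptions 1–3, and $x_1(w)=w_1^2/(w_1^2+w_2^2)$. This has no limit along the smooth arc $w(t)=\exp(-1/t)\,(1,\,2+\sin(1/t),\,1)$. Along $w=t\eta$, the limit of $x_3$ is $\max(0,\frac12-x_1(\eta))$, which is not differentiable where $\eta_1=\eta_2$. Thus joint analyticity at every $\eta>0$, as in [17], does not extend to $P_0$-matrices.

**Example 3.2.** Outside the class $P_0$, even the central path may require a root of $\mu$ of exponential order. Take the $3k+1$ variables $x_0$ and $u_j,u_j',z_j$ for $1\leqslant j\leqslant k$. Put $a_0=x_0$ and $a_j=1-2z_j$. Let the slacks of $u_j,u'_j,z_j$ be

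$$1-a_{j-1},\qquad 1+a_{j-1},\qquad u_j+u_j',$$

and let the slack of $x_0$ be $a_k$. Suppose that all products equal $\mu\in(0,1)$. Then $u_j+u_j'=2\mu/(1-a_{j-1}^2)$, which gives $a_j=a_{j-1}^2$. So the central path exists and converges, and $x_0=\mu^{1/(2^k+1)}$.

## 4. The spectral representation and the search direction

Let $M$ be a $P$-matrix, and let $w$ have no zero coordinate. For $\Sigma=\operatorname{diag}(\sigma)$, the matrix $\Sigma M\Sigma$ is again a $P$-matrix. Proposition 3.2, applied to $(\Sigma M\Sigma,\Sigma q)$, shows that (1) has exactly one solution $x^\sigma(q,w)$ with sign vector $\sigma$. It is smooth in $(q,w)$ by the implicit function theorem. By Lemma 3.1 there are no other complex solutions. The positive solution is $x^e$.

**Theorem 4.1.** *A matrix $M$ is a $P$-matrix if and only if there are commuting real symmetric matrices $H_1(q,w),\dots,H_n(q,w)$, linear in $(q,w)$, whose joint eigenvalues are exactly the complex solutions of (1) for all $q$ and all $w>0$. They can be taken of order $2^n$.*

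**Proof.** Let $M$ be a $P$-matrix. We work in the $n$-fold tensor power of $\Re^2$. Its standard basis is indexed by the sets $S$ of factors in which the second basis vector occurs. Let $P_i$ and $F_i$ act on the $i$-th factor as $\begin{pmatrix}0&0\\0&1\end{pmatrix}$ and $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Define

$$C_{ij}=\delta_{ij}(I-P_i)+M_{ij}P_i,\qquad B_i=w_iF_i-q_iP_i,\qquad T_i(x)=\sum_jC_{ij}x_j-B_i.$$

Then $T_i(x)$ acts on the $i$-th factor as

$$\begin{pmatrix}x_i&-w_i\\-w_i&y_i\end{pmatrix},\qquad y=Mx+q. \tag{5}$$

The operators $C_{ij}$ are diagonal, so they commute. Let $A_0$ be the determinant of the array $(C_{ij})$, and let $K_{ij}$ be its cofactors. The matrix $A_0$ is diagonal with entries $\det M_S$, hence positive definite.

The cofactor $K_{ij}$ is a polynomial in the $P_l$ with $l\neq i$, so it commutes with $B_i$. Therefore $A_j=\sum_iK_{ij}B_i$ is symmetric, and it is linear in $(q,w)$. Cofactor expansion gives

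$$\sum_iK_{ij}T_i(x)=x_jA_0-A_j. \tag{6}$$

Set $H_j=A_0^{-1/2}A_jA_0^{-1/2}$. For $d\in\Re^n$ put

$$\psi(d)=\bigotimes_{i=1}^n\binom1{d_i},\qquad \phi(d)=\frac{A_0^{1/2}\psi(d)}{\sqrt{\psi(d)^TA_0\psi(d)}}.$$

If $x$ solves (1) and $w$ has no zero coordinate, the matrix (5) annihilates $(1,x_i/w_i)^T$. By (6), the unit vector $\phi_\sigma=\phi(x^\sigma/w)$ satisfies

$$H_j\phi_\sigma=x_j^\sigma\phi_\sigma\qquad(j=1,\dots,n). \tag{7}$$

The $2^n$ joint eigenvalues $x^\sigma$ are distinct, so the $\phi_\sigma$ form an orthonormal basis. Hence the $H_j$ commute and have the stated joint spectrum. By continuity they commute for all $(q,w)$.

Conversely, suppose that such matrices exist. Then all solutions are real, and $M$ is a $P_0$-matrix by Theorem 3.4. By linearity, all solutions with $w>0$ satisfy $\|x\|\leqslant C\|(q,w)\|$ for some constant $C$.

Suppose that a principal minor vanishes. Then there is $h\ne0$ with $h(Mh)=0$. Choose $\sigma$ with $\sigma h\geqslant0$ and $\sigma(Mh)\geqslant0$. For $\varepsilon>0$, the pair $x=h+\varepsilon\sigma$, $y=Mh+\varepsilon\sigma$ solves (1) with $q=\varepsilon(\sigma-M\sigma)$ and $w=\sqrt{xy}>0$. As $\varepsilon\downarrow0$ we have $(q,w)\to0$ and $x\to h$, a contradiction. ■

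Linearity in $w$ lets us transfer the perturbation theory of symmetric matrices to the LCP. Part 1) below is an analogue of Lidskii's theorem, and its proof follows [11, Chapter II, §6]. We write $p=(q,w)$.

**Theorem 4.2.** *Let $M$ be a $P$-matrix. Each $x^\sigma$ extends to a Lipschitz function of $p\in\Re^{2n}$, and the following hold.*

*1) If $p=(q,w)$ and $p'=(q',w')$ with $w,w'\geqslant0$, there is a doubly stochastic matrix $\Lambda$ such that*

$$x^\sigma(p)-x^\sigma(p')=\sum_\tau\Lambda_{\sigma\tau}\,x^\tau(p-p')\qquad\text{for all }\sigma.$$

*2) For every convex $f:\Re^n\to\Re$, the function $\sum_\sigma f(x^\sigma(q,w))$ is convex in $(q,w)$ and nondecreasing in each $|w_i|$.*

**Proof.** First let $w,w'>0$ and put $p_s=p'+s(p-p')$. Differentiating (7) along this segment gives

$$\frac{d}{ds}x^\sigma_j(p_s)=\phi_\sigma(p_s)^TH_j(p-p')\,\phi_\sigma(p_s). \tag{8}$$

So $x^\sigma$ is Lipschitz for $w>0$. Since it depends on $w$ only through $|w|$, it extends to a Lipschitz function of all $p$. By compactness of the orthogonal group, for every $p$ there is an orthonormal basis $\phi_\sigma(p)$ satisfying (7).

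Consequently, for any orthonormal basis $(\chi_\sigma)$ and any $\bar p$,

$$\big(\chi_\sigma^TH_j(\bar p)\chi_\sigma\big)_{j=1}^n=\sum_\tau\big(\chi_\sigma^T\phi_\tau(\bar p)\big)^2\,x^\tau(\bar p). \tag{9}$$

The coefficients in (9) form a doubly stochastic matrix. Inserting (9) into (8) and integrating over $[0,1]$ proves 1) for $w,w'>0$. The case $w,w'\geqslant0$ follows by continuity and compactness.

For 2), let $p=\theta p'+(1-\theta)p''$ with $0\leqslant\theta\leqslant1$, and take $\chi_\sigma=\phi_\sigma(p)$. Then

$$x_j^\sigma(p)=\theta\,\chi_\sigma^TH_j(p')\chi_\sigma+(1-\theta)\,\chi_\sigma^TH_j(p'')\chi_\sigma.$$

Use (9) and Jensen's inequality, and sum over $\sigma$. This gives convexity. A convex function that is even in $w_i$ is nondecreasing in $|w_i|$. ■

For $w=0$ the $H_j$ are diagonal, and their joint eigenvalues are the $2^n$ complementary basic solutions. Taking $f$ linear in 2), we see that for every $w>0$ the solutions of (1) have the same barycentre as these basic solutions.

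We now turn to the search direction. For $(x,y)\in\mathcal F^0$ put $v=\sqrt{xy}$ and $d=\sqrt{x/y}$. The direction of [1, 6] towards a target $w>0$ is defined by

$$M\Delta x=\Delta y,\qquad \Delta x/d+d\,\Delta y=2(w-v). \tag{10}$$

By (2) it is well defined for every $P_0$-matrix. The full Newton step gives $x_+=x+\Delta x$ and $y_+=y+\Delta y$. Since $x/d=dy=v$, this point satisfies

$$y_+=Mx_++q,\qquad x_+/d+d\,y_+=2w. \tag{11}$$

**Theorem 4.3.** *Let $M$ be a $P$-matrix, $w>0$ and $(x,y)\in\mathcal F^0$. Put $d_*=\sqrt{x(w)/y(w)}$. Then the full Newton step is the Rayleigh quotient*

$$(x_+)_j=\phi(d)^TH_j(q,w)\,\phi(d)\qquad(j=1,\dots,n).$$

*Moreover, there are numbers $\lambda_\sigma\geqslant0$ such that*

$$x_+-x(w)=\sum_{\sigma\neq e}\lambda_\sigma\big(x^\sigma-x(w)\big),\qquad \sum_{\sigma\ne e}\lambda_\sigma\leqslant\tanh^2\Big(\tfrac12\big\|\ln(d/d_*)\big\|_1\Big).$$

**Proof.** At $x_+$, the quadratic form of the matrix (5) on $(1,d_i)^T$ equals $d_i(x_+/d+dy_+-2w)_i$. This is zero by (11). Since $K_{ij}$ acts only on the other tensor factors, $\psi(d)^TK_{ij}T_i(x_+)\psi(d)=0$. The first claim now follows from (6).

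Expanding $\phi(d)$ in the basis (7) gives $x_+=\sum_\sigma\lambda_\sigma x^\sigma$, where $\lambda_\sigma=(\phi(d)^T\phi_\sigma)^2$ and $\sum_\sigma\lambda_\sigma=1$. It remains to bound $\lambda_e$ from below.

Choose a random set $S$ with probability proportional to $\det M_S\prod_{i\in S}d_{*i}^2$, and put $Z=\prod_{i\in S}d_i/d_{*i}$. Since $\phi_e=\phi(d_*)$, we have $\lambda_e=(\mathbb EZ)^2/\mathbb EZ^2$. The smallest and largest values $a,b$ of $Z$ satisfy $\ln(b/a)=\|\ln(d/d_*)\|_1$. As in the Kantorovich inequality, $(Z-a)(b-Z)\geqslant0$ yields

$$(a+b)\,\mathbb EZ\geqslant \mathbb EZ^2+ab\geqslant2\sqrt{ab\,\mathbb EZ^2}.$$

Hence $1-\lambda_e\leqslant\big((b-a)/(b+a)\big)^2$, which is the stated bound. ■

**Remark 4.1.** The bound on the coefficients needs no proximity condition and contains no constant depending on $M$. It is attained for $n=1$, $M=1$ and $dd_*=1$. It does not imply that $x_+$ is feasible.

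## 5. The algorithm and its convergence analysis

In this section Assumptions 1–3 hold. The superlinear methods of [18] treat the ordinary LCP with a sufficient matrix. Corollary 3.5 allows us to treat $P_0$-matrices and any $w_*\geqslant0$ by extrapolating along the path, an idea that goes back to [8].

Given $(x^0,y^0)\in\mathcal F^0$ with $w^0=\sqrt{x^0y^0}\ne w_*$, put

$$w(t)=w_*+t(w^0-w_*),\qquad t_k=2^{-k^2},\qquad \delta_k=2^{-k^3/6},\qquad m_k=\lceil k/8\rceil .$$

For $w_*=0$ this is the path followed in [1]. A point $(x,y)\in\mathcal F^0$ is called *$k$-acceptable* if $\|\sqrt{xy}-w(t_k)\|\leqslant\delta_k$. We write $v^k=\sqrt{x^ky^k}$.

**Algorithm 5.1.** For $k=1,2,\dots$ do the following.

1. Interpolate the values $x^j$ at the nodes $t_j$, $k-m_k\leqslant j<k$, by a polynomial of degree less than $m_k$. Let $\tilde x$ be its value at $t_k$, and put $\tilde y=M\tilde x+q$.
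2. If $(\tilde x,\tilde y)>0$, take one full step (10) from this point towards $w(t_k)$. If the result is $k$-acceptable, call it $(x^k,y^k)$ and skip step 3.
3. For $\ell=1,2,4,\dots$, divide the segment from $v^{k-1}$ to $w(t_k)$ into $\ell$ equal parts. Starting from $(x^{k-1},y^{k-1})$, take one full step towards the end of each part in turn. Abandon the trial if a point leaves $\mathcal F^0$. Let $(x^k,y^k)$ be the first $k$-acceptable outcome of a trial.

The next lemma gives quadratic convergence in a region whose size is polynomial in the smallest weight.

**Lemma 5.1.** *For each $R\geqslant1$ there are $C,N\geqslant1$ with the following property. Let $0<\rho\leqslant1$, $(x,y)\in\mathcal F^0$ and $v,w\in[\rho,R]^n$, where $v=\sqrt{xy}$. If $\gamma=C\rho^{-N}\|v-w\|<1$, then the full step is strictly feasible and $\|\sqrt{x_+y_+}-w\|\leqslant\gamma^2$.*

**Proof.** Put $r=\frac12(\Delta x/d-d\,\Delta y)$. By (11), $x_+=d(w+r)$ and $y_+=(w-r)/d$. Hence $x_+y_+=w^2-r^2$, as in [1].

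Comparing (10) with (4), we see that $\Delta x$ is the derivative of $x(\cdot)$ at $v$ applied to $w-v$. Also, $d=x/v$ and $1/d=y/v$ are $O(1/\rho)$ by Assumption 3. So (3) gives $\sqrt R\,\|r/w\|\leqslant\gamma$ for suitable $C$ and $N$.

If $\gamma<1$, then $|r|<w$, so the new point is positive. Finally, $0\leqslant w-\sqrt{w^2-r^2}\leqslant r^2/w\leqslant\gamma^2e$. ■

**Lemma 5.2.** *Step 3 always terminates.*

**Proof.** The segment is compact and lies in the open orthant. Choose $\rho\leqslant1\leqslant R$ so that its $\rho$-neighbourhood lies in $[\rho,R]^n$, and put $K=C\rho^{-N}$. Suppose that the parts have length $h\leqslant\min(\rho,\delta_k,1/(4K^2))$.

If $v$ is within $h$ of the last target, it is within $2h$ of the next. By Lemma 5.1 the step is strictly feasible, and the new distance is at most $4K^2h^2\leqslant h$. By induction the trial succeeds. ■

**Theorem 5.3.** *Under Assumptions 1–3, Algorithm 5.1 uses step 3 only finitely often. Every later iteration takes a single Newton step. The iterates converge to a solution $(x^*,y^*)$ of the weighted LCP, and*

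$$\|x^k-x^*\|=O\big(2^{-k^2}\big),\qquad \frac{\|v^{k+1}-w_*\|}{\|v^k-w_*\|}\to0.$$

**Proof.** The constants below may depend on the problem and the starting point, but not on $k$. By Corollary 3.5, $\xi(t)=x(w(t))$ extends holomorphically to a disc $|t|\leqslant2a$, where it is bounded by some $A$.

We have $w(t)\geqslant tw^0$. So, for large $j$, all weights on the segment from $v^j$ to $w(t_j)$ are at least $\frac12t_j\min(w^0)$. Since $(x^j,y^j)$ is $j$-acceptable, (3) gives

$$\|x^j-\xi(t_j)\|\leqslant2^{-j^3/6+O(j^2)}. \tag{12}$$

Let $k$ be large. The nodes used in step 1 lie in $[0,a]$, and their indices satisfy $j\geqslant7k/8-1$. Since $(7/8)^3/6>0.11$, the errors (12) at these nodes are at most $2^{-0.11k^3+O(k^2)}$.

Distinct nodes satisfy $|t_i-t_j|\geqslant t_i/2$. Hence each Lagrange basis polynomial has absolute value at most $2^{m_k}$ at $t_k$.

By Cauchy's estimates, the error of interpolating the exact values $\xi(t_j)$ is at most

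$$Aa^{-m_k}\prod_{j=k-m_k}^{k-1}t_j\leqslant2^{-0.11k^3+O(k^2)},$$

because $(1-(7/8)^3)/3>0.11$. Adding the two contributions, we obtain

$$\|\tilde x-\xi(t_k)\|\leqslant2^{-0.11k^3+O(k^2)}.$$

All coordinates of $\xi(t_k)$ and $M\xi(t_k)+q$ are bounded. They are also at least $2^{-O(k^2)}$, since their products are $w(t_k)^2$. Therefore $(\tilde x,\tilde y)>0$, and

$$\|\sqrt{\tilde x\tilde y}-w(t_k)\|\leqslant\frac{\|\tilde x\tilde y-w(t_k)^2\|}{\min(w(t_k))}\leqslant2^{-0.11k^3+O(k^2)}.$$

Apply Lemma 5.1 with $\rho=\frac12t_k\min(w^0)$. The Newton step in step 2 is strictly feasible, and its residual is at most $2^{-0.22k^3+O(k^2)}\leqslant\delta_k$. So it is accepted for all large $k$.

Put $x^*=\xi(0)$, which solves the weighted LCP. Then (12) gives $\|x^k-x^*\|=O(t_k)$. Since $\delta_k=o(t_k)$, we also have $v^k-w_*=t_k(w^0-w_*+o(1))$. The last claim follows from $t_{k+1}/t_k\to0$. ■

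## 6. Conclusion

The square in $xy=w^2$ has a structural meaning. In the variable $w$, bounded paths of positive solutions are analytic at the end point of every analytic arc, and the $P_0$-matrices are exactly the matrices for which this always holds. For $P$-matrices, the solutions form the joint spectrum of symmetric matrices that are linear in $(q,w)$, and the step of [1, 6] is a Rayleigh quotient.

Under Assumptions 1–3, analyticity gives superlinear convergence without sufficiency or strict complementarity. We have not bounded the radius of convergence of the series, so the number of Newton steps taken before the superlinear phase remains open.
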